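# Margin Bounds for Nearly Reflection-invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Doliwa, Kallweit and Simon showed that no reflection-invariant kernel gives a Boolean function $f$ an average margin above $\|\hat f\|_\infty$. We ask what happens if every single bit flip may distort the feature space by a constant factor $L$. Although $n$ flips can then accumulate a distortion of $L^n$, a constant average margin still forces a Fourier-coefficient of size $n^{-O(1)}$. Our main result characterizes the functions that admit a constant average margin: a constant share of their Fourier weight lies on a set of frequencies of bounded factorization norm. This class is the same for all $L>1$. For balanced monotone functions, the margin tends to zero exactly if they are noise sensitive. The rate at which the margin departs from $\|\hat f\|_\infty$ at $L=1$ is given by a quantum adversary bound. Finally, distortion never lowers the dimension, but it can raise the guaranteed margin exponentially.

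## 1 Introduction

Margin and dimension bounds usually concern families of functions [7, 12, 10], because a single function $f$ is represented perfectly by the kernel $f(x)f(y)$. Doliwa, Kallweit and Simon [6] obtained bounds for single functions by requiring that the kernel be *reflection-invariant*, which means that every bit flip acts as an isometry of the feature space. The average margin is then at most $\|\hat f\|_\infty$, and the dimension is at least $\|\hat f\|_\infty^{-1}$. Later lower bounds for single targets, such as those of Abbe and Boix-Adserà [1] for gradient descent, also rest on an exact symmetry.

How much of the symmetry is needed? Suppose that a bit flip may change lengths in the feature space by a factor of at most $L$, say $L=1.01$ or $L=100$. *Which functions have a large margin now?* We are not aware of earlier work on this question. Symmetrizing the kernel and applying [6] loses a factor exponential in $n$, so it says nothing unless $\|\hat f\|_\infty$ is exponentially small. Some loss is real: majority has $\|\hat f\|_\infty=\Theta(n^{-1/2})$, but it has a constant average margin for every $L>1$.

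Put $\rho=(L^2-1)/(L^2+1)$. Our answer has four parts.

- **Size of the coefficients.** Arrange the Fourier-coefficients of $f$ so that the largest ones occupy the lowest degrees. The noise stability of the result, at correlation $\rho$, bounds the squared average margin. Hence margin $\mu$ forces $\|\hat f\|_\infty\ge n^{-O(L^2\log(2/\mu))}$, and for fixed $L$ the order of this exponent is optimal.
- **Characterization.** A constant average margin is possible if and only if a constant share of the Fourier weight lies on a set of frequencies whose matrix has bounded $\gamma_2$-norm. No constant here depends on $n$. Consequently, a constant margin at any bounded distortion implies a constant margin at distortion $1.01$. For monotone functions, the criterion reduces to one about noise sensitivity.
- **Small distortion.** As $L\to1$, the best squared average margin is $\|\hat f\|_\infty^2(1+\rho Q+O(\rho^2))$. Here $Q$ is the general adversary bound for identifying a frequency of maximal weight from queries to its bits.
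- **Dimension and guaranteed margin.** The smallest dimension does not depend on $L$. The guaranteed margin can jump from $2^{-\Omega(n)}$ at $L=1$ to $1/5$ at any fixed $L>1$.

Several of our tools come from other fields. On the Fourier side, our condition on the kernel becomes the condition in Špalek's multiplicative adversary method [16], whose relation to the additive adversary was studied in [3]. It is also the admissibility condition of Pick interpolation on the polydisc [2]. The proof of the characterization uses a standard inequality for Gaussian sums over lattices, in the spirit of Banaszczyk [4]. It shapes noise by a matrix factorization, as is done in differential privacy [14].

Sections 2 and 3 contain the definitions and basic facts. The four parts above are proved in Sections 4 to 7, and Section 8 lists some open problems.

## 2 Definitions and Notations

For a matrix, $\|\cdot\|$ is the spectral norm. We write $M\preceq M'$ if $M'-M$ is positive semidefinite.

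### 2.1 Preliminaries and Fourier-expansion

Let $D=\{-1,1\}^n$, with the componentwise product $x\circ y$. The all-ones vector is $\vec e$, the $k$-th unit vector is $\vec e_k$, and $r_k=\vec e-2\vec e_k$. Thus $x\circ r_k$ is $x$ with bit $k$ flipped. We write $|z|$ for the number of entries $-1$ in $z$. Expectations over $x$ refer to the uniform distribution on $D$.

A *frequency* $z\in D$ indexes the parity $\chi_z(x)=\prod_{z_i=-1}x_i$ and the coefficient $\hat f(z)=\mathbb E_x[f(x)\chi_z(x)]$. Note that $\chi_z(r_k)=z_k$. Throughout, $f$ maps $D$ to $\{-1,1\}$, so that $\sum_z\hat f(z)^2=1$. We shall use the identity

$$\mathbb E_x[f(x)f(x\circ a)]=\sum_z\hat f(z)^2\chi_z(a)\tag{1}$$

and the *noise stability* $\mathrm{Stab}_\rho(f)=\sum_z\rho^{|z|}\hat f(z)^2$, with $0^0=1$. The function $f$ is *bent* if $|\hat f(z)|=2^{-n/2}$ for all $z$. See [15] for background.

### 2.2 Kernels and Margins

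A kernel is a nonzero positive semidefinite matrix $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ indexed by $D$. Its feature space $H$ is the span of the vectors $\Phi(x)$, and its radius is $R=(\mathbb E_xK(x,x))^{1/2}$. The *average margin* is

$$\overline\mu_K(f)=\max_{\|w\|=1}\frac{\mathbb E_x[f(x)\langle w,\Phi(x)\rangle]}{R}=\frac{\|\mathbb E_x[f(x)\Phi(x)]\|}{R}\ .\tag{2}$$

We call $K$ *normalized* if $K(x,x)=1$ for all $x$. In this case the *guaranteed margin* is $\mu_K(f)=\max_{\|w\|=1}\min_xf(x)\langle w,\Phi(x)\rangle$. In constructions we may take $w$ from a space larger than $H$, since projecting it onto $H$ only shortens it.

The margins that [6] assigns to a kernel are the margins of its normalization $K(x,y)/\sqrt{K(x,x)K(y,y)}$ in the above sense. A reflection-invariant kernel has a constant diagonal, so for such kernels the conventions agree.

## 3 A Relaxed Notion of Invariance

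Let $K_a(x,y)=K(x\circ a,y\circ a)$ and $L\ge1$. We say that $K$ has *distortion at most $L$* if

$$K_{r_k}\preceq L^2K\qquad(k=1,\dots,n).$$

Equivalently, $T_k\Phi(x)=\Phi(x\circ r_k)$ defines a linear operator $T_k$ on $H$ of norm at most $L$. Since flips are involutions, the case $L=1$ is reflection-invariance. We always write

$$\rho=\frac{L^2-1}{L^2+1}\ ,\qquad\theta=\arccos\rho\in(0,\pi/2]\ .$$

Let $\overline\mu_L(f)$ be the supremum of $\overline\mu_K(f)$ over all kernels of distortion at most $L$. Let $\overline\mu^\circ_L(f)$ and $\mu^\circ_L(f)$ be the suprema of the average and the guaranteed margin over the normalized ones. Then

$$\mu^\circ_L(f)\le\overline\mu^\circ_L(f)\le\overline\mu_L(f)\le1\ .$$

Our upper bounds on the average margin hold for the largest of these parameters. Our lower bounds use normalized kernels, except in Theorems 8 and 12.

If a kernel is to be normalized, this must be done before its distortion is measured. Otherwise the lengths of the feature vectors can encode $f$. For example, add to the all-ones matrix the diagonal matrix with entries $1$ on $f^{-1}(1)$ and $L^2$ elsewhere. The sum has distortion at most $L$, and for $L>1$ its normalization gives any balanced $f$ a constant average margin.

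### 3.1 Examples and Closure Properties

Kernels of distortion at most $L$ form a convex cone. By the Schur product theorem, distortions at most multiply under pointwise products. Here are some examples.

- A product $\prod_kK^k(x_k,y_k)$ has distortion at most $L$ if each $2\times2$ factor has condition number at most $L^2$. Up to an additive constant, the Monotone DNF-Kernel, a counterexample to invariance in [6], is of this form with $L=3$.
- Let $\xi=(\vec e-x)/2$ and $\eta=(\vec e-y)/2$ be the $0/1$-encodings of the inputs. On the features $(\sqrt n,\xi)$, a flip acts as an isometry plus a map of norm $n^{-1/2}$. So the polynomial kernel $(n+\xi^\top\eta)^d$ has distortion at most $e^{d/\sqrt n}$.
- Call a distribution $\nu$ on $D$ *$L$-smooth* if $\nu(a\circ r_k)\le L^2\nu(a)$ for all $a$ and $k$. For any kernel $K$, the *$\nu$-average* $\sum_a\nu(a)K_a$ has distortion at most $L$, because a flip replaces $\nu(a)$ by $\nu(a\circ r_k)$.

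**Lemma 1** *For every $L$-smooth $\nu$,*

$$\overline\mu^\circ_L(f)\ge\sum_z\hat f(z)^2\,\mathbb E_{a\sim\nu}[\chi_z(a)]\ .$$

*Moreover, $\overline\mu^\circ_L(f)\ge\mathrm{Stab}_\rho(f)$ and $\mu_L^\circ(f)\ge\left(\frac{1+\rho}2\right)^{n/2}$.*

**Proof:** The $\nu$-average of $f(x)f(y)$ is normalized and has the features $\Phi(x)=(\sqrt{\nu(a)}f(x\circ a))_{a\in D}$. For the first claim, take $w=(\sqrt{\nu(a)})_{a}$ and use (1). The distribution $\nu(a)=\prod_k(1+\rho a_k)/2$ is $L$-smooth and satisfies $\mathbb E_\nu[\chi_z]=\rho^{|z|}$, which gives the second claim. For the third, take the same $\nu$ and let $w$ be the unit vector at coordinate $a=\vec e$. ∎

### 3.2 Fourier-expansion of the Feature Map

Fix a kernel of distortion at most $L$, and put $v_z=\mathbb E_x[\chi_z(x)\Phi(x)]$. Then

$$\Phi(x)=\sum_z\chi_z(x)v_z\ ,\qquad\sum_z\|v_z\|^2=R^2\ ,\qquad T_kv_z=z_kv_z\ .\tag{3}$$

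With a unit vector $w\in H$ we associate the cosines $c_z=|\langle w,v_z\rangle|/\|v_z\|$, where $c_z=0$ if $v_z=0$. For $0<c\le1$, let

$$S_c=\{z\in D:\ c_z\ge c\}\ .$$

**Lemma 2** *If $w$ attains the maximum in (2), then*

$$\overline\mu_K(f)^2\le\sum_z\hat f(z)^2c_z^2\le c^2+\sum_{z\in S_c}\hat f(z)^2\ .$$

**Proof:** We have $R\,\overline\mu_K(f)=\sum_z\hat f(z)\langle w,v_z\rangle\le\sum_z|\hat f(z)|\,c_z\|v_z\|$. Apply the Cauchy–Schwarz inequality and (3). The second inequality holds because $c_z\le1$ and $\sum_z\hat f(z)^2=1$. ∎

For matrices indexed by a set $A\subseteq D$, let $Z_k$ and $F$ be the diagonal matrices with entries $z_k$ and $\hat f(z)$. Call $N\in\mathbb R^{A\times A}$ *admissible* if it is positive semidefinite, has diagonal entries at most $1$, and satisfies $Z_kNZ_k\preceq L^2N$ for all $k$. Principal submatrices of admissible matrices are admissible.

**Lemma 3** *$\overline\mu_L(f)^2$ is the supremum of $\|FNF\|$ over all admissible $N$. It suffices to consider matrices that are indexed by $D$ and have unit diagonal.*

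**Proof:** Given a kernel, let $U$ be the matrix with columns $v_z/\|v_z\|$ for $v_z\ne0$. By (3), $T_kU=UZ_k$, so $N=U^\top U$ is admissible. Lemma 2 yields $\overline\mu_K(f)^2\le\|FU^\top w\|^2\le\|FNF\|$. Appending an identity block extends $N$ to $D$.

Conversely, let $N$ be admissible with $FNF\neq0$. Write $N_{z,z'}=\langle u_z,u_{z'}\rangle$, let $y$ be a unit eigenvector of $FNF$ for its largest eigenvalue, and put $\Phi(x)=\sum_zy_z\chi_z(x)u_z$. A combination $\sum_x\alpha(x)\Phi(x)$ has squared norm $\xi^\top N\xi$, where $\xi_z=y_z\sum_x\alpha(x)\chi_z(x)$. Flipping bit $k$ replaces $\xi$ by $Z_k\xi$, so the distortion is at most $L$. Finally, $R\le1$ and $\|\mathbb E_x[f(x)\Phi(x)]\|^2=y^\top FNFy=\|FNF\|$. ∎

## 4 Margin Bounds from the Size of the Coefficients

Consider the binary tree whose nodes are the strings $\sigma\in\{-1,1\}^j$ for $0\le j\le n$. Its leaves are the frequencies. Let $w_\sigma$ be the orthogonal projection of $w$ onto the span of all $v_z$ such that $z$ extends $\sigma$. Then $\|w_\sigma\|$ equals $1$ at the root and $c_z$ at the leaf $z$.

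**Lemma 4** *The two edges from an inner node $\sigma$ to its children $\sigma\pm$ can be labelled by angles $\varphi_\pm\in[0,\pi/2]$ such that*

$$\|w_{\sigma\pm}\|=\|w_\sigma\|\cos\varphi_\pm\ ,\qquad\varphi_++\varphi_-\ge\theta\ .$$

*In particular, $c_z$ is the product of the cosines along the path to $z$, and*

$$\cos^2\varphi_++\cos^2\varphi_-\le1+\rho\ .\tag{4}$$

**Proof:** Let $u,v$ be unit vectors with $T_ku=u$ and $T_kv=-v$. Then $\|u+v\|^2\le L^2\|u-v\|^2$, which says that $\langle u,v\rangle\le\rho$. So the angle between $u$ and $v$ is at least $\theta$.

If $w_\sigma=0$, label both edges by $\pi/2$. Otherwise define $\varphi_\pm$ by the first equation. If one of the two angles is $\pi/2$, their sum is at least $\theta$. In the remaining case, $w_{\sigma+}$ and $w_{\sigma-}$ are nonzero projections of $w_\sigma$ and form the angles $\varphi_+$ and $\varphi_-$ with it. If $\sigma$ has length $k-1$, they are eigenvectors of $T_k$ for the eigenvalues $1$ and $-1$, by (3). The triangle inequality for angles gives $\varphi_++\varphi_-\ge\theta$.

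Finally, the left-hand side of (4) equals $1+\cos(\varphi_++\varphi_-)\cos(\varphi_+-\varphi_-)$. The first cosine is at most $\rho$ and the second lies in $[0,1]$. ∎

Let $\hat f_1,\dots,\hat f_{2^n}$ be the Fourier-coefficients of $f$ in order of decreasing absolute value. Let $\ell_1\le\dots\le\ell_{2^n}$ be the sequence that contains each $j\in\{0,\dots,n\}$ exactly $\binom nj$ times.

**Theorem 5** *Every Boolean function $f$ satisfies*

$$\overline\mu_L(f)^2\le\sum_{i=1}^{2^n}\rho^{\ell_i}\hat f_i^{\,2}\ .$$

**Proof:** We show by induction on the height $m$ of a node $\sigma$ that the leaves below it have a labelling $\ell$ that takes each value $j$ exactly $\binom mj$ times and satisfies

$$\sum_{z\text{ below }\sigma}\hat f(z)^2c_z^2\le\|w_\sigma\|^2\,V_\sigma\ ,\qquad\text{where }V_\sigma=\sum_{z\text{ below }\sigma}\rho^{\ell(z)}\hat f(z)^2\ .$$

For $m=0$ this is an equality. For the inductive step, let $V_+$ and $V_-$ be the values of the children, and assume by symmetry that $V_+\ge V_-$. By (4),

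$$V_+\cos^2\varphi_++V_-\cos^2\varphi_-\le(V_+-V_-)+(1+\rho)V_-=V_++\rho V_-\ .$$

So we keep the labels below $\sigma+$ and increase those below $\sigma-$ by one. Pascal's rule gives the right multiplicities.

At the root, $V_\sigma$ is largest if the smallest labels go to the largest coefficients. Lemma 2 completes the proof. ∎

For $L=1$ only the first term survives, and we recover the margin bound of [6].

**Corollary 6** *Let $\mu=\overline\mu_L(f)$. Then*

$$\|\hat f\|_\infty^2\ge\frac{\mu^2}2\,(n+1)^{-L^2\ln(\sqrt2/\mu)}\ .$$

*If $f$ is bent, then $\mu_L^\circ(f)=\overline\mu_L(f)=(1+L^{-2})^{-n/2}$.*

**Proof:** At most $(n+1)^k$ indices have $\ell_i\le k$. Hence $\mu^2\le(n+1)^k\|\hat f\|_\infty^2+\rho^{k+1}$. Since $\rho\le e^{-2/L^2}$, the choice $k=\lfloor L^2\ln(\sqrt2/\mu)\rfloor$ makes the last term at most $\mu^2/2$.

For bent $f$, the bound in Theorem 5 is $((1+\rho)/2)^n=(1+L^{-2})^{-n}$. It is attained according to Lemma 1. ∎

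Thus a distortion of order $\sqrt n$ is needed, and by Lemma 1 suffices, to give all functions a constant margin. For fixed $L$ there is a more precise law: each factor $n^{-1/2}$ in $\|\hat f\|_\infty$ costs a factor of order $\rho$ in the best possible margin.

**Theorem 7** *Fix $L>1$ and an integer $k\ge1$, and let $f_n$ denote a function of $n$ variables.*

1. *If $\|\hat f_n\|_\infty=o(n^{-(k-1)/2})$, then $\limsup_n\overline\mu_L(f_n)\le\rho^k$.*
2. *There are $f_n$ with $\|\hat f_n\|_\infty=O(n^{-k/2})$ and $\overline\mu^\circ_L(f_n)\ge(2\rho/\pi)^k$.*

**Proof:** For the first claim we count leaves as one does for Littlestone's mistake trees [13]. Let $\rho^k<c<1$. Choose $\varepsilon\in(0,\theta/2)$ with $\cos^k(\theta-\varepsilon)<c$, and then an integer $b$ with $\cos^b\varepsilon<c$. Neither depends on $n$.

Call a node *balanced* if both of its angles are at least $\varepsilon$. Any other inner node has one angle below $\varepsilon$ and one above $\theta-\varepsilon$. Call the edge with the larger angle *steep*. The path to a leaf in $S_c$ contains fewer than $k$ steep edges and fewer than $b$ balanced nodes. It is determined by the depths of its steep edges and by its sequence of decisions at balanced nodes. Therefore $|S_c|\le2^b(n+1)^{k-1}$, and Lemma 2 gives $\overline\mu_L(f_n)^2\le c^2+o(1)$. Now let $c$ decrease to $\rho^k$.

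For the second claim, let $f_n$ be a product of $k$ majorities on disjoint blocks, whose size $m$ is the largest odd integer not exceeding $n/k$. The majority of $m$ bits has all coefficients bounded by $m^{-1/2}$ in absolute value, and it has weight at least $2/\pi$ on $|z|=1$ [15, Section 5.3]. So $\|\hat f_n\|_\infty\le m^{-k/2}$ and $\mathrm{Stab}_\rho(f_n)\ge(2\rho/\pi)^k$. Apply Lemma 1. ∎

## 5 A Characterization of Large Average Margins

For $L>1$, the margin also depends on where the coefficients are located. Given $A\subseteq D$, let $\gamma(A)$ be the smallest $\gamma$ for which there are vectors $u_z$ and $b_k$ with

$$z_k=\langle u_z,b_k\rangle\ ,\quad\|u_z\|\le\gamma\ ,\quad\|b_k\|\le1\qquad(z\in A,\ 1\le k\le n).\tag{5}$$

This is the factorization norm $\gamma_2$ (see [12]) of the sign matrix whose rows are the members of $A$. For instance, the frequencies with $|z|\le d$ have $\gamma(A)\le1+2\sqrt d$. The value is unchanged if all members of $A$ are multiplied by a fixed frequency, or if variables are replaced by parities of disjoint blocks. For $\gamma\ge1$, define

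$$W_\gamma(f)=\max\Big\{\sum_{z\in A}\hat f(z)^2:\ \gamma(A)\le\gamma\Big\}\ .$$

### 5.1 Arbitrary Kernels

**Theorem 8** *For $0<c\le1$ and $1\le\gamma<L$,*

$$\left(1-\frac{\gamma^2}{L^2}\right)W_\gamma(f)\ \le\ \overline\mu_L(f)^2\ \le\ W_{L/c}(f)+c^2\ .$$

*The upper bound holds for $L=1$ too.*

**Proof:** By (3), $z_k\langle w,v_z\rangle=\langle T_k^\top w,v_z\rangle$. For $z\in S_c$ this reads

$$z_k=\left\langle\frac{L\,v_z}{\langle w,v_z\rangle}\ ,\ \frac{T_k^\top w}{L}\right\rangle\ .$$

The two vectors have norms at most $L/c$ and $1$. Hence $\gamma(S_c)\le L/c$, and Lemma 2 gives the upper bound.

For the lower bound we use the Drury–Arveson kernel (see [2]). Let $A$ attain $W_\gamma(f)$, and take vectors as in (5). Put $G_{z,z'}=\langle u_z,u_{z'}\rangle/L^2$ and

$$N=\left(1-\frac{\gamma^2}{L^2}\right)\sum_{j\ge0}G^{\circ j}\ ,$$

where $G^{\circ j}$ is the $j$-th entrywise power. All terms are positive semidefinite, and the diagonal entries of $N$ are at most $1$. Since $\|b_k\|\le1$, we have $(z_kz'_k)_{z,z'}\preceq L^2G$. The Schur product theorem yields

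$$Z_kNZ_k\preceq L^2\,G\circ N\preceq L^2N\ ,$$

so $N$ is admissible. The term $j=0$ is the all-ones matrix $J$, and $\|FJF\|=W_\gamma(f)$. Apply Lemma 3. ∎

The choice $c=\mu/\sqrt2$ shows that

$$W_{\sqrt2L/\mu}(f)\ge\mu^2/2\qquad\text{for }\mu=\overline\mu_L(f)\ .\tag{6}$$

### 5.2 Normalized Kernels of Small Distortion

The kernel behind the lower bound in Theorem 8 need not be normalized, and it requires $L>\gamma$. To remove both restrictions, we construct a smooth distribution under which all parities from $A$ are biased. Gaussian noise shaped by (5) is a natural candidate, but shifting a Gaussian changes its density by an unbounded factor. This difficulty disappears modulo $2$, where the shifts by $\vec e_k$ and $-\vec e_k$ coincide.

**Lemma 9** *Let $\gamma\ge1$, $\gamma(A)\le\gamma$ and $L>1$. There is an $L$-smooth distribution $\nu$ such that $\mathbb E_\nu[\chi_z]\ge0$ for all $z\in D$, and*

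$$\mathbb E_\nu[\chi_z]\ge\exp(-2\gamma^2/\ln L)\qquad\text{for all }z\in A\ .$$

**Proof:** Take vectors as in (5). Let $B$ be the matrix with columns $(1,b_k,\vec e_k)/\sqrt3$, and put $P=B^\top B$. Then $P$ is positive definite and $P_{k,k}\le1$. Let $\beta=2\ln L$. Draw $t\in\mathbb Z^n$ with probability proportional to $g(t)=\exp(-\beta\,t^\top Pt)$, and let $\nu$ be the distribution of

$$a=\big((-1)^{t_1},\dots,(-1)^{t_n}\big)\ .$$

*Smoothness.* Let $\Lambda_a$ be the set of all $t$ that lead to $a$. Both maps $t\mapsto t\pm\vec e_k$ are bijections from $\Lambda_a$ onto $\Lambda_{a\circ r_k}$. Furthermore,

$$\frac{g(t+\vec e_k)+g(t-\vec e_k)}2=g(t)\,e^{-\beta P_{k,k}}\cosh\big(2\beta(Pt)_k\big)\ge L^{-2}g(t)\ .$$

Summing over $\Lambda_a$ gives $\nu(a\circ r_k)\ge L^{-2}\nu(a)$. This holds for every $a$, so $\nu$ is $L$-smooth.

*Bias.* Put $s=(\vec e-z)/2\in\{0,1\}^n$, so that $\chi_z(a)=e^{\pi i\,s^\top t}$. By the Poisson summation formula,

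$$\mathbb E_\nu[\chi_z]=\frac{\Theta(s/2)}{\Theta(0)}\ ,\qquad\text{where }\Theta(\xi)=\sum_{m\in\mathbb Z^n}e^{-(m+\xi)^\top M(m+\xi)}\ ,\quad M=\frac{\pi^2}{\beta}P^{-1}\ .$$

This ratio is positive. Pairing $m$ with $-m$ gives

$$\Theta(\xi)=e^{-\xi^\top M\xi}\sum_me^{-m^\top Mm}\cosh(2m^\top M\xi)\ge e^{-\xi^\top M\xi}\,\Theta(0)\ .$$

For $z\in A$ we have $s=B^\top y$ with $y=\frac{\sqrt3}2(1,-u_z,0)$. Since $BP^{-1}B^\top$ is an orthogonal projection,

$$s^\top P^{-1}s\le\|y\|^2\le\tfrac34(1+\gamma^2)\le\tfrac32\gamma^2\ .$$

Hence $\mathbb E_\nu[\chi_z]\ge\exp\big(-3\pi^2\gamma^2/(16\ln L)\big)$, and $3\pi^2/16<2$. ∎

We can now state the main result.

**Theorem 10** *For every Boolean function $f$, every $\gamma\ge1$ and every $L>1$,*

$$\overline\mu^\circ_L(f)\ge e^{-2\gamma^2/\ln L}\,W_\gamma(f)\ .\tag{7}$$

*Consequently, the following are equivalent for any collection $\mathcal F$ of Boolean functions, with arbitrary numbers of variables:*

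1. *$\inf_{f\in\mathcal F}\overline\mu_L(f)>0$ for some $L$.*
2. *$\inf_{f\in\mathcal F}W_\gamma(f)>0$ for some $\gamma$.*
3. *$\inf_{f\in\mathcal F}\overline\mu^\circ_L(f)>0$ for every $L>1$.*

**Proof:** Apply Lemma 9 to a set $A$ that attains $W_\gamma(f)$, and insert the resulting distribution into Lemma 1. This proves (7), and with it the implication from 2 to 3. Statement 3 trivially implies 1, and 1 implies 2 by (6). ∎

The kernel that achieves (7) is a $\nu$-average of $f(x)f(y)$. So these special kernels reach a constant average margin whenever any kernel of bounded distortion does. For fixed $L$, an exponential dependence on $\gamma^2$ in (7) is unavoidable, because bent functions have $W_{\sqrt n}(f)=1$ and margin $2^{-\Omega(n)}$.

### 5.3 Monotone Functions

**Corollary 11** *Every non-constant monotone Boolean function $f$ satisfies*

$$\mathrm{Stab}_\rho(f)\ \le\ \overline\mu^\circ_L(f)\ \le\ \overline\mu_L(f)\ \le\ L\sqrt{\frac{13}{\ln(1/\mathrm{Stab}_{2/3}(f))}}\ .$$

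**Proof:** Only the last inequality is new. Fix $a\in D$ and condition on the bits of $x$ that $a$ does not flip. In the remaining bits, $f(x)$ is increasing and $f(x\circ a)$ is decreasing, and both have the same mean. By Harris' inequality [8], an increasing and a decreasing function of independent bits have non-positive covariance. So the conditional expectation of the product is at most the square of that mean. Averaging over the fixed bits gives

$$\mathbb E_x[f(x)f(x\circ a)]\le\sum_z\hat f(z)^2\cdot\mathbf 1[\,a_k=1\text{ whenever }z_k=-1\,]\ .$$

Let $\nu$ be the $\sqrt2$-smooth distribution that Lemma 9 provides for a set attaining $W_\gamma(f)$. Given all other bits of $a\sim\nu$, the event $a_k=1$ has probability at most $2/3$. So the right-hand side has expectation at most $\mathrm{Stab}_{2/3}(f)$. By (1) and Lemma 9, the left-hand side has expectation at least $e^{-6\gamma^2}W_\gamma(f)$.

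With $\mu=\overline\mu_L(f)$ and $\gamma=\sqrt2L/\mu$, inequality (6) now yields

$$\mathrm{Stab}_{2/3}(f)\ge\frac{\mu^2}2e^{-12L^2/\mu^2}\ge e^{-13L^2/\mu^2}\ .$$

The last step uses $e^u\ge2u$ for $u=\mu^{-2}$. Solving for $\mu$ completes the proof. ∎

A sequence of balanced functions is *noise sensitive* [5] if $\mathrm{Stab}_\rho$ tends to zero for one, and hence every, $\rho\in(0,1)$. For balanced monotone functions and fixed $L>1$, this is therefore equivalent to $\overline\mu_L\to0$.

For example, recursive majority-of-three is noise sensitive and has $\|\hat f\|_\infty\ge n^{-0.64}$. A product of two majorities has $\|\hat f\|_\infty=O(1/n)$. Invariant kernels do much better on the first function, whereas for $L>1$ only the second has a constant average margin.

## 6 The Margin Close to Exact Invariance

For a matrix $\Gamma$ indexed by $A\subseteq D$, let $\Gamma^{[k]}=(\Gamma-Z_k\Gamma Z_k)/2$. This matrix keeps the entries with $z_k\ne z'_k$ and is zero elsewhere. Define

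$$\mathrm{Adv}(A)=\max\big\{\|\Gamma\|:\ \Gamma\text{ symmetric with zero diagonal},\ \|\Gamma^{[k]}\|\le1\text{ for all }k\big\}\ .$$

This is the general adversary bound [9] for the problem of identifying an unknown $z\in A$ from queries to its bits. It equals the bounded-error quantum query complexity of that problem up to absolute constant factors [11]. Our proof uses only the definition. As in [3], it passes between the two kinds of adversary matrices by perturbing the identity.

**Theorem 12** *Let $A=\{z:|\hat f(z)|=\|\hat f\|_\infty\}$ and $Q=\mathrm{Adv}(A)$. For fixed $f$ and $L\to1$,*

$$\overline\mu_L(f)^2=\|\hat f\|_\infty^2\,\big(1+\rho Q+O(\rho^2)\big)\ .$$

*Moreover,*

$$1+\frac{\rho Q}{1+\rho Q}\ \le\ \frac{\overline\mu_L(f)^2}{\|\hat f\|_\infty^2}\ \le\ \frac1{1-\rho Q}\ ,\tag{8}$$

*where the lower bound always holds, and the upper bound holds if $\rho Q<1$ and $\hat f$ vanishes outside $A$.*

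**Proof:** Put $N^{(k)}=(N+Z_kNZ_k)/2$. The condition $Z_kNZ_k\preceq L^2N$ rearranges to $-N^{[k]}\preceq\rho N^{(k)}$. Conjugating by $Z_k$, we see that it is equivalent to

$$-\rho N^{(k)}\preceq N^{[k]}\preceq\rho N^{(k)}\ .\tag{9}$$

Let $\Gamma$ attain $\mathrm{Adv}(A)$, with its sign chosen so that $Q$ is an eigenvalue. Put $t=\rho/(1+\rho Q)$ and $N=I+t\Gamma$. Then $N$ and $N^{(k)}$ are at least $(1-tQ)I$, and $\|N^{[k]}\|\le t=\rho(1-tQ)$. So $N$ is admissible. Since $\|FNF\|=\|\hat f\|_\infty^2(1+tQ)$, Lemma 3 gives the lower bound in (8).

Now let $N$ be admissible, with unit diagonal and any index set $A'$. By (9), $\|N^{[k]}\|\le\rho\|N\|$. The definition of $\mathrm{Adv}$, applied to $N-I$, gives $\|N-I\|\le\rho\,\mathrm{Adv}(A')\|N\|$. If $\rho\,\mathrm{Adv}(A')<1$, it follows that

$$\|N\|\le\frac1{1-\rho\,\mathrm{Adv}(A')}\ ,\qquad\|N-I\|\le\frac{\rho\,\mathrm{Adv}(A')}{1-\rho\,\mathrm{Adv}(A')}\ .\tag{10}$$

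Take $N$ indexed by $D$, and split $FNF$ into blocks according to $A$ and $D\setminus A$. By (10) for $A'=A$, the first diagonal block has norm at most $\lambda=\|\hat f\|_\infty^2/(1-\rho Q)$. If $\hat f$ vanishes outside $A$, this proves the upper bound in (8).

Otherwise apply (10) for $A'=D$. The off-diagonal blocks have norm at most $\delta=O(\rho)$, and the second diagonal block has norm at most $\lambda'=\max_{z\notin A}\hat f(z)^2+O(\rho)$. For small $\rho$, the difference $\lambda-\lambda'$ is bounded below by a positive constant. Therefore

$$\|FNF\|\le\left\|\begin{pmatrix}\lambda&\delta\\\delta&\lambda'\end{pmatrix}\right\|\le\lambda+\frac{\delta^2}{\lambda-\lambda'}=\|\hat f\|_\infty^2\big(1+\rho Q+O(\rho^2)\big)\ ,$$

which matches the lower bound. ∎

Suppose that all nonzero coefficients of $f$ have the same absolute value. The ratio in (8) is then at most $3/2$ for $\rho Q\le1/3$ and at least $3/2$ for $\rho Q\ge1$. So the bound of [6] begins to fail at distortion $1+\Theta(1/Q)$.

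## 7 Dimension and Guaranteed Margin

The dimension bounds of [6] survive any finite distortion.

**Lemma 13** *If a kernel of finite distortion represents $f$ correctly, then so does a reflection-invariant kernel of the same dimension.*

**Proof:** Let $A=\{z:v_z\ne0\}$. By (3), the vectors $v_z$ with $z\in A$ span $H$ and are joint eigenvectors of $T_1,\dots,T_n$ with distinct tuples of eigenvalues. Hence $\dim H=|A|$. Every function $\langle w,\Phi(x)\rangle$ is a linear combination of the parities $\chi_z$ with $z\in A$. So the invariant kernel $\sum_{z\in A}\chi_z(x)\chi_z(y)$ has the required properties. ∎

The guaranteed margin shows the opposite behavior. It admits no analogue of Corollary 6.

**Theorem 14** *Fix $L>1$ and put $m=\lfloor\frac n8\min\{\frac12,\log_2L\}\rfloor$. For all large $n$ there is a Boolean function $f$ with $\mu_L^\circ(f)\ge1/5$ and $\mu_1^\circ(f)\le2^{-m}$.*

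**Proof:** By the Gilbert–Varshamov bound for linear codes, $D$ has a subgroup $C\cong\{-1,1\}^{2m}$ of minimum Hamming distance at least $n/4$. Let $f$ be bent on $C$ and equal to $1$ outside $C$. A reflection-invariant kernel restricts to a reflection-invariant kernel on $C$. Its average margin there is at most $2^{-m}$, so $\mu_1^\circ(f)\le2^{-m}$.

Let $h$ be the indicator function of $f^{-1}(-1)\subseteq C$, and put

$$K'(x,y)=\sum_{a\in D}L^{-2|a|}\,h(x\circ a)\,h(y\circ a)\ .$$

This is a multiple of a $\nu$-average with $L$-smooth $\nu$, so its distortion is at most $L$. Every $x$ has distance at least $n/8$ from all but at most one member of $C$. Hence $K'(x,x)\le1+4^mL^{-n/4}\le2$.

Let $K''$ be the diagonal kernel with entries $d(x)=4-K'(x,x)\ge2$. Since $K'(x\circ r_k,x\circ r_k)\ge L^{-2}K'(x,x)$,

$$d(x\circ r_k)-d(x)\le2(1-L^{-2})\le(L^2-1)\,d(x)\ .$$

So $K''$ has distortion at most $L$ as well. The kernel $K=(1+K'+K'')/5$ is therefore normalized and has distortion at most $L$. Two of its features are $1/\sqrt5$ and $h(x)/\sqrt5$. The unit vector with entries $1/\sqrt5$ and $-2/\sqrt5$ in these coordinates yields $\langle w,\Phi(x)\rangle=f(x)/5$. ∎

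Such a gap can only be caused by a small set of instances.

**Corollary 15** *Suppose that a normalized kernel of distortion at most $L$ has guaranteed margin $\mu>0$ for $f$, and let $0<\varepsilon<1$. Then some reflection-invariant kernel of dimension at most $(n+1)^{(L^2+1)\ln(1/(\varepsilon\mu^2))}$ represents $f$ correctly on all but an $\varepsilon$-fraction of $D$.*

**Proof:** Let $w$ attain the margin, and put $p(x)=\langle w,\Phi(x)\rangle$ and $c=\mu\sqrt\varepsilon$. By (4), we can mark one edge at each inner node whose squared cosine is at most $(1+\rho)/2\le e^{-1/(L^2+1)}$. The path to a leaf in $S_c$ has at most $(L^2+1)\ln(1/c^2)$ marked edges, and it is determined by their depths. So $|S_c|$ obeys the stated bound.

Let $\tilde p=\sum_{z\in S_c}\hat p(z)\chi_z$. Then

$$\mathbb E_x[(p-\tilde p)^2]=\sum_{z\notin S_c}c_z^2\|v_z\|^2\le c^2\ .$$

Wherever $f\tilde p\le0$, we have $|p-\tilde p|\ge\mu$. By Markov's inequality this happens on at most an $\varepsilon$-fraction of $D$. The kernel $\sum_{z\in S_c}\chi_z(x)\chi_z(y)$ realizes $\tilde p$. ∎

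## 8 Open Problems

If $\|\hat f\|_\infty\to0$, Theorem 7 places the best limiting average margin between $2\rho/\pi$ and $\rho$. We do not know the exact value, nor whether majority attains it.

Passing from an arbitrary kernel to a $\nu$-average by means of (6) and (7) costs a factor exponential in $1/\mu^2$. Is a polynomial loss possible for fixed $L$? It is also open whether Theorem 12 has a counterpart for normalized kernels.

Finally, distortion can be defined for any permutation group with a set of generators, and this would extend the general setting of [6]. Our proofs use the joint eigenvectors of commuting flips, so non-Abelian groups will require a different argument.
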